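# Sharp Accuracy Floors for Cross-Device Federated Minimax Problems under a Cohort-Level PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for cross-device federated minimax learning assume that the loss averaged over the whole population satisfies the Polyak-Łojasiewicz (PL) condition in the dual variable. We determine what survives when this condition is known only for cohorts of at most $m$ clients. Let the clients be smooth, with condition number $\kappa$ and dual gradient dissimilarity $\sigma_2$, and let the bound on the initial gap be at least $\sigma_2^2/(\mu m)$, where $\mu$ is the PL constant. As $\kappa/m\to\infty$, the smallest primal gradient norm that a dimension-free number of first-order queries can guarantee is $(1+o(1))\,\kappa\sigma_2/\sqrt{2m}$. For algorithms that fix their query points before a client is sampled, it is $(1+o(1))\,\kappa\sigma_2/\sqrt m$. Polynomially many queries suffice to approach these values. In particular, when only individual clients are PL, local steps improve the attainable accuracy by a factor that tends to $\sqrt2$. For arbitrary $m$, and $\kappa$ above an absolute constant, we determine both floors up to constant factors.

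## 1 Introduction

Cross-device federated learning trains a model over a very large population of clients, few of which can be reached at a time. Xie et al. (2021) proposed the algorithms CD-MA, CD-MAGE and CD-MAGE+ for minimax problems in this setting. They showed that the gradient of $\Phi(x)=\max_y f(x,y)$ can be driven to zero if the population loss $f$ is PL in $y$, and they left lower bounds for future work.

Beyond strongly concave losses, they support the PL assumption by appeal to over-parameterized networks. Such results require a model that is large relative to its training set (Du et al. 2019). A model may well be large relative to the data of a few devices. It is unlikely to be large relative to the data of $10^{10}$ devices. This suggests a different idealization: *every cohort of at most $m$ clients is PL, and no PL condition is imposed on the population.* Finding the accuracy that remains attainable involves three difficulties.

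(i) **Averaging does not preserve the PL condition.** The population may have spurious dual maxima although no small cohort has any. A hard instance must be PL for all cohorts at once.

(ii) **Dual errors are amplified.** Two dual points of almost equal value may have very different primal gradients.

(iii) **Cohorts carry extra information.** An algorithm can solve the dual problem of a cohort globally, which it cannot do for the population.

**Contribution.** Write $\rho=\sigma_2/\sqrt m$. We assume smooth clients, bounded gradient dissimilarity and the cohort PL condition.

(i) We give two algorithms with polynomial, dimension-free cost. The first only collects gradients at points chosen by the server, and approaches accuracy $(\kappa+\sqrt{2\kappa}+1)\rho$. The second lets each sampled cohort solve its own dual problem, and approaches $(\kappa+1)\rho/\sqrt2$.

(ii) We prove that both leading constants are optimal in their respective classes of randomized algorithms, when $\kappa/m$ is large and the initial gap bound is at least $\rho^2/\mu$. Under the same gap condition, a floor of order $\kappa\rho$ holds for every $m$ once $\kappa$ exceeds an absolute constant, even if the clients differ only by linear terms.

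**Notation.** We write $z=(x,y)$. The norm is Euclidean, and $\mathbf 1$ is the all-ones vector. A function is $L$-smooth if its gradient is $L$-Lipschitz. Bounds on second derivatives hold almost everywhere.

## 2 Related Work

**Minimax optimization.** When $f$ itself is PL in $y$, smoothed descent-ascent finds an $\epsilon$-stationary point with $O(\kappa/\epsilon^2)$ exact gradients (Yang et al. 2022). Pan and Li (2026) proved a matching deterministic lower bound, and Ha (2026) showed that plain stochastic descent-ascent is suboptimal. These results concern the cost of an accuracy that is always attainable. Our first algorithm uses the proximal anchor and the potential of Zhang et al. (2020) and Yang et al. (2022).

**Federated learning.** The benefit of local steps has mostly been studied through convergence rates (Woodworth, Patel, and Srebro 2020; Patel et al. 2026). The published version of the source paper asks whether local steps help its algorithms under other assumptions (Xie et al. 2023). We give a setting in which local steps change which accuracies can be reached at all.

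**Approximate structure.** Tractability thresholds are known for approximately convex functions (Risteski and Li 2016) and for perturbations of smooth functions (Jin et al. 2018). Our inequality (7) resembles the inexact oracle of Devolder, Glineur, and Nesterov (2014). Replacing a population maximum by an expected minibatch maximum is an idea used by Levy et al. (2020). Hiding a bump among many locations is classical (Nemirovski and Yudin 1983). To our knowledge, accuracy floors under a cohort-level PL condition have not been determined before.

## 3 Problem Setting and Algorithms

We consider
$$\min_{x\in\mathbb R^p}\Phi(x),\qquad \Phi(x)=\sup_{y\in\mathbb R^q}f(x,y),\qquad f=\mathbb E_{i\sim\mathcal D}f_i,$$
where $\mathcal D$ is a distribution on $N$ clients. A *cohort* $\mathcal C$ is a list of clients, with repetitions allowed, and $f_{\mathcal C}$ is the average of their losses.

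A *query* $(i,z)$ returns $f_i(z)$ and $\nabla f_i(z)$. We distinguish two classes of randomized algorithms.

(i) **General algorithms** choose every query adaptively. This covers local steps, returning clients and full participation.

(ii) **Non-local algorithms** repeatedly choose a finite list of points, using the entire history. A fresh client $i\sim\mathcal D$ is then drawn and queried at these points. Each point counts as one query.

CD-MA, CD-MAGE and CD-MAGE+ are general algorithms. With one local step they are non-local.

**Algorithm 1: Anchored descent-ascent (non-local).**
**Input:** $z_0,T,S,\omega$, and $\gamma=1/(700L)$.

1. For $t=0,\dots,T-1$, set $(x,y)=z_t$ and repeat:
   - Average $\nabla f_i(x,y)$ over $S$ fresh clients and add $(2L(x-x_t),0)$. Call the result $(g_x,g_y)$.
   - If $\|(g_x,g_y)\|\le\omega/2$, set $z_{t+1}=(x,y)$ and move to the next $t$.
   - Otherwise replace $(x,y)$ by $(x-4\gamma g_x,\ y+\gamma g_y)$.
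2. Output $x_{t+1}$ for the index $t$ that minimizes $\|x_{t+1}-x_t\|$.

**Algorithm 2: Cohort best response.**
**Input:** $z_0,S,K,\delta$. For $t=0,1,\dots$:

1. Draw $S$ cohorts, each consisting of $m$ independent clients.
2. Each cohort takes $K$ steps $y\leftarrow y+\nabla_yf_{\mathcal C}(x_t,y)/L$ from $y_0$ and returns $\nabla_xf_{\mathcal C}(x_t,y)$. Let $g$ be the average of these vectors.
3. If $\|g\|\le3\delta/4$, output $x_t$. Otherwise set $x_{t+1}=x_t-g/((\kappa+1)L)$.

For $m=1$, Algorithm 2 contacts each sampled client once and receives one vector from it. For $m>1$, a cohort must remain available during its $K$ steps.

## 4 Convergence Analysis

Proofs of the lemmas and theorems are in the Appendix. The first two assumptions correspond to those of Xie et al. (2021). The third replaces their population PL condition.

**Assumption 1 (Bounded gradient dissimilarity).** For all $z$,
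$$\mathbb E\|\nabla_xf_i(z)-\nabla_xf(z)\|^2\le\sigma_1^2,\qquad \mathbb E\|\nabla_yf_i(z)-\nabla_yf(z)\|^2\le\sigma_2^2.$$

**Assumption 2 (Smoothness).** Every $f_i$ is $L$-smooth in $z$.

**Assumption 3 (Cohort PL condition).** For every cohort of size at most $m$, the maximum $\Phi_{\mathcal C}(x)=\max_yf_{\mathcal C}(x,y)$ is attained, and for all $(x,y)$,
$$\|\nabla_yf_{\mathcal C}(x,y)\|^2\ge2\mu\big(\Phi_{\mathcal C}(x)-f_{\mathcal C}(x,y)\big).$$

**Assumption 4 (Initialization).** $\Phi(x_0)-\inf\Phi\le\Delta$ and $\|\nabla f(z_0)\|^2\le L\Delta$.

Let $\kappa=L/\mu\ge1$ and $\rho=\sigma_2/\sqrt m$. Define $\Phi_m=\mathbb E\,\Phi_{\mathcal C}$, where $\mathcal C$ consists of $m$ independent draws from $\mathcal D$. Assumptions 1–4 hold throughout this section.

**Lemma 1.** For all $(x,y)$,
$$\Phi(x)\le\Phi_m(x)\le f(x,y)+\frac{\|\nabla_yf(x,y)\|^2+\rho^2}{2\mu}.\tag{1}$$
Moreover, $\Phi_m$ is differentiable, and for all $x,e$,
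$$-\tfrac L2\|e\|^2\le\Phi_m(x+e)-\Phi_m(x)-\langle\nabla\Phi_m(x),e\rangle\le\tfrac{(\kappa+1)L}2\|e\|^2.\tag{2}$$

Thus $\Phi$ is finite. It is $L$-weakly convex, but it need not be differentiable. Let $\partial\Phi(x)$ be the set of $g$ such that $\Phi(x+e)\ge\Phi(x)+\langle g,e\rangle-\frac L2\|e\|^2$ for all $e$. We measure accuracy by
$$G(x)=\max\{\|g\|:g\in\partial\Phi(x)\},$$
which equals $\|\nabla\Phi(x)\|$ wherever the gradient exists.

Below, *polynomial* means polynomial in $\kappa$, $m$, $L\Delta/\delta^2$, $\sigma_1/\delta$, $\sigma_2/\delta$ and $1/\alpha$, with no dependence on $N,p,q$.

### 4.1 Analysis of Algorithm 1

Every point that is stationary in $y$ gives an approximate primal gradient.

**Lemma 2.** For all $(x,y)$ and $g\in\partial\Phi(x)$,
$$\|g-\nabla_xf(x,y)\|\le(\kappa+1)\rho+4\kappa\|\nabla_yf(x,y)\|.$$

**Theorem 1.** For any $\delta>0$ and $\alpha\in(0,1)$, Algorithm 1 with suitable parameters and a polynomial query budget returns $\hat x$ such that, with probability at least $1-\alpha$,
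$$G(\hat x)\le(\kappa+\sqrt{2\kappa}+1)\rho+\delta.$$

### 4.2 Analysis of Algorithm 2

The gradient of $\Phi_m$ is a better approximation. Its error admits two bounds, one increasing and one decreasing in $\Phi_m-\Phi$. Combining them gains a factor $\sqrt2$.

**Lemma 3.** For all $x$ and $g\in\partial\Phi(x)$, we have $\|g-\nabla\Phi_m(x)\|\le(\kappa+1)\rho/\sqrt2$.

**Theorem 2.** For any $\delta>0$ and $\alpha\in(0,1)$, Algorithm 2 with suitable parameters and a polynomial query budget returns $\hat x$ such that, with probability at least $1-\alpha$,
$$G(\hat x)\le(\kappa+1)\rho/\sqrt2+\delta.$$

## 5 Lower Bounds

### 5.1 The Hard Instances

We first work in units in which $\mu=1$. Fix $\eta\in(0,1/100]$ and define the scalar functions
$$r(v)=\max\Big\{0,\min\Big\{1,\frac v\eta,\frac{1-v}\eta\Big\}\Big\},\qquad \varphi(v)=\int_0^v a\,r(a)\,da,$$
$$W(v)=\frac{1+\eta}2(v-\eta)^2+\frac1\eta\operatorname{dist}(v,[\eta,1-\eta])^2.$$
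Let $\psi(a)$ equal $0$ for $a\le1$, $2(a-1)^2$ on $[1,\frac32]$, $1-2(2-a)^2$ on $[\frac32,2]$, and $1$ for $a\ge2$. Then $0\le\psi'\le2$, $|\psi''|\le4$ and $(\psi')^2\le8\psi$.

There are two variants of the construction:

- **(a)** for non-local algorithms, $\ell(v)=\eta+\frac12\int_0^vr(a)\,da$ and $A=\frac12$;
- **(b)** for general algorithms, $\ell(v)=\frac12$ and $A=1$.

Let $p=\lceil10\eta^{-7}\rceil$, let $\mathcal D$ be uniform, and write $y=(v,s,w)\in\mathbb R^p\times\mathbb R^d\times\mathbb R^N$. The instance has a secret index $j\in\{1,\dots,p\}$ and a secret location $s^*\in\mathbb R^d$. Define
$$b(s)=1-\psi(2\|s-s^*\|),\qquad h(v,s)=\ell(v_j)-b(s)\varphi(v_j).$$
Put $\sigma_0^2=2A(1+40\eta)m$, $B=m/\eta^3$ and $u=mw/(\eta\sigma_0)$, and define
$$n(w)=\sum_{k=1}^N\psi(u_k/\eta),\qquad \theta_i(w)=\psi\Big(\frac{u_i}{2\eta}\Big)\Big(1-\psi\Big(\frac{n(w)}B\Big)\Big).$$
The loss of client $i$ is
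$$f_i=\langle x,v-\eta\mathbf 1\rangle-\sum_{k=1}^pW(v_k)+b(s)\varphi(v_j)+\sigma_0w_i-\frac{\|w\|^2}{2\eta}+\theta_i(w)h(v,s).\tag{3}$$
The starting point is $x_0=0$, $y_0=(\eta\mathbf 1,0,0)$.

The bonus $b\varphi$ is available only near $s^*$. When $x_j\approx0$, it moves the best response $v_j$ from about $0$ to about $1$. Each client also has a private parameter $w_i$, which plays the role of memorization. Once $\theta_i=1$, the client receives $\ell(v_j)$ in place of the bonus and no longer needs to find $s^*$. A small cohort benefits from switching on all its members. For the population, the penalty on $w$ outweighs this benefit.

Let $F(x,v)=\langle x,v-\eta\mathbf 1\rangle-\sum_kW(v_k)+\ell(v_j)$. The next lemma bounds the failure of the PL inequality in $v$ when a fraction $\lambda$ of a cohort is not switched on.

**Lemma 4.** We have $0\le h\le1$. For every $\lambda\in[0,1]$ and all $x,v,s$,
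$$\max_{v'}F(x,v')-F(x,v)+\lambda h\le\tfrac12\|\nabla_v(F-\lambda h)\|^2+\lambda(A+3\eta).$$

The gradient in $w$ compensates for the last term.

**Lemma 5.** The losses (3) satisfy Assumption 3 with $\mu=1$.

**Lemma 6.** There is a constant $C_\eta$, depending only on $\eta$, such that the following hold for $N\ge C_\eta m$.

1. Each $f_i-\langle x,v-\eta\mathbf 1\rangle$ depends only on $y$ and is $C_\eta m$-smooth.
2. Assumption 1 holds with $\sigma_1=0$ and $\sigma_2^2=(1+\eta)\sigma_0^2$.
3. $\Phi$ is convex and $(1/\eta)$-smooth. Also $\Phi(0)-\inf\Phi\le\frac12$, $\nabla_xf(z_0)=0$ and $\|\nabla_yf(z_0)\|\le1$.
4. For every fixed $x$, at least a fraction $1-\eta$ of the indices $j$ give $\|\nabla\Phi(x)\|\ge1-2\eta$.

### 5.2 The Accuracy Floors

Below, an *instance* satisfies Assumptions 1–4 with the given parameters and has a smooth convex value function $\Phi$.

**Theorem 3.** For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ with the following property. Let $m,Q\ge1$, $\sigma_1\ge0$, $\sigma_2>0$, $\kappa\ge Cm$ and $\Delta\ge\rho^2/\mu$.

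(a) For every non-local algorithm making at most $Q$ queries, there is an instance with $N,\ p+q\le CmQ$ on which, with probability at least $1-\varepsilon$,
$$\|\nabla\Phi(\hat x)\|\ge(1-\varepsilon)\kappa\rho.$$

(b) For every general algorithm making at most $Q$ queries, there is an instance with $N\le Cm$ and $p+q\le Cm+\log_2Q$ on which, with probability at least $1-\varepsilon$,
$$\|\nabla\Phi(\hat x)\|\ge(1-\varepsilon)\kappa\rho/\sqrt2.$$

The condition $\kappa\ge Cm$ is needed only for the sharp constants.

**Theorem 4.** There is an absolute constant $C$ with the following property. Let $m,Q\ge1$, $\sigma_1\ge0$, $\sigma_2>0$, $\kappa\ge C$ and $\Delta\ge\rho^2/\mu$. For every general algorithm making at most $Q$ queries, there is an instance with $p+q\le Cm+\log_2Q$ on which $\|\nabla\Phi(\hat x)\|\ge\kappa\rho/400$ with probability at least $0.97$. Its clients differ only by linear functions of $y$.

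Define the *floor* of a class of algorithms as the infimum of the accuracies it can guarantee with probability $2/3$, using a finite query budget independent of $N,p,q$. Theorems 1–4 give the following.

**Corollary 1.** Under Assumptions 1–4 with $\sigma_2>0$ and $\Delta\ge\rho^2/\mu$, as $\kappa/m\to\infty$,
$$\text{non-local floor}=(1+o(1))\frac{\kappa\sigma_2}{\sqrt m},\qquad \text{general floor}=(1+o(1))\frac{\kappa\sigma_2}{\sqrt{2m}}.$$
For all $m$, and $\kappa$ above an absolute constant, both floors are $\Theta(\kappa\sigma_2/\sqrt m)$.

**Remark 1.** Each client in (3) can be viewed as holding one data point, so the dissimilarity and smoothness assumptions of Xie et al. (2021) hold. Theorems 3(b) and 4 therefore apply to their three algorithms, for any step sizes, number of local steps and number of participants. Sampling more than $m$ clients per round does not lower the floor.

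**Remark 2.** The same proofs show how far the population PL condition itself can be relaxed. Replace Assumption 3 by
$$\|\nabla_yf\|^2+\rho^2\ge2\mu(\Phi-f)$$
for a given slack $\rho>0$. Theorem 1 still holds, since its proof uses only this consequence of Assumption 3.

Conversely, give every client the loss $F-h$ of variant (a), without the variable $w$. By Lemma 4 with $\lambda=1$, it has slack $\sqrt{1+6\eta}$. It has the same $\Phi$ up to a constant, and it is independent of the secrets wherever $b=0$. The proof of Theorem 3 then applies to general algorithms. Hence, for $\Delta\ge\rho^2/\mu$, the floor under this relaxed condition is $(1+o(1))\kappa\rho$ as $\kappa\to\infty$.

## 6 Conclusion

Moving the PL condition from the population to cohorts of size $m$ creates an accuracy floor of order $\kappa\sigma_2/\sqrt m$. For $\kappa\gg m$, its leading constant is $1$ for non-local algorithms and $1/\sqrt2$ for general algorithms. We have not determined the sharp constants when $m$ is comparable to or larger than $\kappa$. For $m>1$, we also do not know whether $1/\sqrt2$ is attainable when every client can be contacted only once. Our polynomial query bounds are not optimized.

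# Appendix

## A Deferred Proofs for Section 4

We use two facts from Karimi, Nutini, and Schmidt (2016, Theorems 1 and 2). Let $U$ be $L$-smooth and $\mu$-PL for maximization, with its maximum attained. Then a gradient ascent step of size $1/L$ multiplies the gap by at most $1-1/\kappa$, and $\operatorname{dist}(y,\arg\max U)\le\|\nabla U(y)\|/\mu$. Smoothness alone gives $\|\nabla U\|^2\le2L(\sup U-U)$.

### A.1 Proof of Lemma 1

Taking expectations in $f_{\mathcal C}(x,y)\le\Phi_{\mathcal C}(x)$ gives $\Phi\le\Phi_m$. Independence of the draws gives
$$\mathbb E\|\nabla_yf_{\mathcal C}(x,y)\|^2\le\|\nabla_yf(x,y)\|^2+\rho^2.\tag{4}$$
Averaging Assumption 3 now proves (1).

Let $y^*$ maximize $f_{\mathcal C}(x,\cdot)$. Since $\|\nabla_yf_{\mathcal C}(x+e,y^*)\|\le L\|e\|$, Assumption 3 gives
$$0\le\Phi_{\mathcal C}(x+e)-f_{\mathcal C}(x+e,y^*)\le\kappa L\|e\|^2/2.\tag{5}$$
By smoothness of $f_{\mathcal C}$, it follows that $\nabla\Phi_{\mathcal C}(x)=\nabla_xf_{\mathcal C}(x,y^*)$ and that (2) holds for $\Phi_{\mathcal C}$. Averaging proves (2). ∎

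Choosing the maximizer $y^*$ nearest to a given $y$ also gives
$$\|\nabla\Phi_{\mathcal C}(x)-\nabla_xf_{\mathcal C}(x,y)\|\le\kappa\|\nabla_yf_{\mathcal C}(x,y)\|.\tag{6}$$

### A.2 Proofs of Lemmas 2 and 3

Fix $(x,y)$. Put $\nu=\|\nabla_yf(x,y)\|$, $\beta=(\nu^2+\rho^2)/(2\mu)$ and $\Lambda=(\kappa+2)L$. Note that $2\Lambda\beta\le(\kappa+1)^2(\nu+\rho)^2$. Applying (1) at $(x+e,y)$ and using smoothness gives
$$\Phi(x+e)\le\Phi_m(x+e)\le f(x,y)+\langle\nabla_xf(x,y),e\rangle+\tfrac{(\kappa+1)L}2\|e\|^2+\kappa\nu\|e\|+\beta.\tag{7}$$

*Proof of Lemma 2.* Let $a=g-\nabla_xf(x,y)$. Compare (7) with $\Phi(x+e)\ge f(x,y)+\langle g,e\rangle-\frac L2\|e\|^2$ at $e=a/\Lambda$. This gives $\|a\|^2\le2\kappa\nu\|a\|+2\Lambda\beta$. Hence
$$\|a\|\le2\kappa\nu+(\kappa+1)(\nu+\rho)\le(\kappa+1)\rho+4\kappa\nu.\qquad∎$$

*Proof of Lemma 3.* Let $a=\nabla\Phi_m(x)-\nabla_xf(x,y)$ and $D=\Phi_m(x)-f(x,y)$. Comparing (7) with the lower bound in (2) at $e=a/\Lambda$ gives
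$$\|a\|^2\le2\kappa\nu\|a\|+2\Lambda(\beta-D).$$
Next use $f(x+e,y)\le\Phi_m(x+e)$ at $e=-a/\Lambda$. Smoothness of $f$ and the upper bound in (2) give
$$\|a\|^2\le2\Lambda D.$$
Adding the two inequalities yields $\|a\|^2\le\kappa\nu\|a\|+\Lambda\beta$.

Let $y$ run through a maximizing sequence of $f(x,\cdot)$. Then $\nu\to0$, so $\nabla_xf(x,y)$ stays bounded. Any limit point $g^*$ lies in $\partial\Phi(x)$ and satisfies
$$\|g^*-\nabla\Phi_m(x)\|\le(\kappa+1)\rho/\sqrt2.$$
Wherever $\Phi$ is differentiable, $g^*=\nabla\Phi(x)$. The locally Lipschitz function $\Phi-\Phi_m$ therefore has gradient norm at most $(\kappa+1)\rho/\sqrt2$ almost everywhere, so it is Lipschitz with this constant. The bound for every $g\in\partial\Phi(x)$ follows. ∎

### A.3 Proof of Theorem 1

Take $\omega=\delta/(14\kappa)$ and $T=1+\lceil16L\Delta/\delta^2\rceil$. Suppose first that every gradient estimate has error at most $\omega/100$.

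*Outer loop.* Let $\tilde f=f+L\|x-x_t\|^2$ and $P(y)=\min_x\tilde f(x,y)$. The function $\tilde f$ is $3L$-smooth and is $L$-strongly convex in $x$. The stopping rule ensures $\|\nabla\tilde f(z_{t+1})\|\le\omega$. Put $\beta'=(\rho^2+2\omega^2)/(2\mu)$. By (1) and strong convexity,
$$\Phi(x_{t+1})+L\|x_{t+1}-x_t\|^2\le P(y_{t+1})+\beta'\le\Phi(x_t)+\beta'.$$
Summing gives
$$L\sum_t\|x_{t+1}-x_t\|^2\le\Delta+T\beta'.\tag{8}$$
At the selected index, $\|\nabla_yf(z_{t+1})\|\le\omega$ and $\|\nabla_xf(z_{t+1})\|\le\omega+2\sqrt{L(\Delta/T+\beta')}$. Lemma 2 now gives
$$G(\hat x)\le(\kappa+1+\sqrt{2\kappa})\rho+7\kappa\omega+2\sqrt{L\Delta/T}.$$
The last two terms sum to at most $\delta$.

*Inner loop.* The minimizer $x(y)$ of $\tilde f(\cdot,y)$ is $1$-Lipschitz, and $\nabla P(y)=\nabla_yf(x(y),y)$. Thus $P$ is $2L$-smooth, and
$$\|\nabla_y\tilde f-\nabla P\|\le L\|x-x(y)\|\le\|\nabla_x\tilde f\|.$$
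The potential $V=\tilde f-2P+\Phi(x_t)$ is nonnegative and $7L$-smooth. It satisfies $\|\nabla V\|\le3\|\nabla\tilde f\|$ and
$$\langle\nabla V,(-4\nabla_x\tilde f,\nabla_y\tilde f)\rangle\le-4\|\nabla_x\tilde f\|^2-\|\nabla_y\tilde f\|^2+2\|\nabla_x\tilde f\|\|\nabla_y\tilde f\|\le-\tfrac12\|\nabla\tilde f\|^2.$$

Whenever a step is taken, $\|\nabla\tilde f\|\ge0.49\omega$, so the estimation error is at most $\|\nabla\tilde f\|/49$. The actual direction has norm at most $5\|\nabla\tilde f\|$, and its inner product with $\nabla V$ is at most $-\frac14\|\nabla\tilde f\|^2$. Each step therefore lowers $V$ by at least $\gamma\|\nabla\tilde f\|^2/8=\Omega(\omega^2/L)$.

At the start of the loop, (1) and strong convexity give
$$V(z_t)=\Phi(x_t)-f(z_t)+2\big(\tilde f(z_t)-P(y_t)\big)\le(\|\nabla f(z_t)\|^2+\rho^2)/\mu.$$
For $t\ge1$ we have $\|\nabla f(z_t)\|\le\omega+2L\|x_t-x_{t-1}\|$. By (8) and Assumption 4,
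$$\sum_t\|\nabla f(z_t)\|^2=O\big(L\Delta+T\kappa(\rho^2+\omega^2)\big).$$
The total number of estimates is thus at most some $R=O(\kappa^3T(1+\kappa\rho^2/\delta^2))$.

*Sampling.* Allow at most $R$ estimates and take $S\ge10^4R(\sigma_1^2+\sigma_2^2)/(\alpha\omega^2)$. By Chebyshev's inequality and a union bound, all estimates have the assumed accuracy with probability at least $1-\alpha$. ∎

### A.4 Proof of Theorem 2

Suppose that $\|g-\nabla\Phi_m(x_t)\|\le\delta/4$ in every iteration so far. At termination $\|\nabla\Phi_m(x_t)\|\le\delta$, and Lemma 3 gives the claim. Otherwise $\|g\|>3\delta/4$, and by (2) the step lowers $\Phi_m$ by at least $\|g\|^2/(6(\kappa+1)L)$.

By (1), the total decrease is at most $\Gamma=\Delta+(L\Delta+\rho^2)/(2\mu)$. Hence there are at most $T=O(1+\kappa L\Gamma/\delta^2)$ iterations, and the path has length at most $8\Gamma/\delta$. By (4), along this path,
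$$\mathbb E\|\nabla_yf_{\mathcal C}(x_t,y_0)\|^2\le M^2:=\big(\sqrt{L\Delta}+8L\Gamma/\delta\big)^2+\rho^2.$$

By (6) and linear convergence of gradient ascent, a returned vector differs from $\nabla\Phi_{\mathcal C}(x_t)$ by at most $\kappa^3(1-1/\kappa)^KM^2$ in mean square. By (6) at $y_0$, the variance of $\nabla\Phi_{\mathcal C}(x_t)$ is at most $2\sigma_1^2+2\kappa^2M^2$. So, conditionally on the past,
$$\mathbb E\|g-\nabla\Phi_m(x_t)\|^2\le2\kappa^3(1-1/\kappa)^KM^2+4(\sigma_1^2+\kappa^2M^2)/S.$$
Polynomial values of $K$ and $S$ make this at most $\alpha\delta^2/(16T)$. Markov's inequality and a union bound over the first inaccurate iteration finish the proof. ∎

## B Deferred Proofs for Section 5

### B.1 Proof of Lemma 4

Since $\int_0^1(1-r)=\eta$, we have $a^2/2-\eta\le\varphi(a)\le a^2/2$ for $a\in[0,1]$. In variant (a), also $a/2\le\ell(a)\le a/2+\eta$ on this interval. Both functions are constant on each side of $[0,1]$. Hence $0\le h\le\frac12+\eta$, and $h':=\partial h/\partial v_j$ satisfies $|h'|\le1$.

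We claim that
$$h+h'\cdot(a-v_j)\le A+2\eta\qquad\text{for all }v_j,a\in[0,1].\tag{9}$$
The left side is affine in $a$, so it suffices to check the endpoints. At $a=1$ it is at most $\ell(v_j)+\ell'(v_j)(1-v_j)\le\frac12+\eta$. At $a=0$, writing $r=r(v_j)$, it is at most
$$\ell(v_j)-v_j\ell'(v_j)+\max\{0,r-\tfrac12\}+\eta.$$
In variant (b) this is at most $1+\eta$. In variant (a) it is at most $\frac{1-r}2+\max\{0,r-\frac12\}+2\eta\le\frac12+2\eta$. This proves (9).

The function $F$ is separable in $v$. We have $W''\ge1$ and $(W-\ell)''\ge1$ everywhere, and $(W-\ell)''\ge1+2/\eta$ outside $[0,1]$. By strong concavity, each coordinate $k\ne j$ contributes at most $\frac12(\partial_{v_k}F)^2$ to $\max F-F$. The same argument handles coordinate $j$ when $v_j\notin[0,1]$, because then $h'=0$ and $h\le A+\eta$.

Suppose that $v_j\in[0,1]$, and let $\xi=\partial_{v_j}(F-\lambda h)$. Take any $a\in\mathbb R$, with projection $\bar a$ onto $[0,1]$. Changing $v_j$ to $a$ increases $F$ by at most
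$$(\xi+\lambda h')(a-v_j)-\frac{(a-v_j)^2}2-\frac{(a-\bar a)^2}\eta\le\frac{\xi^2}2+\lambda h'\cdot(\bar a-v_j)+\frac{\lambda\eta}4.$$
Adding $\lambda h$ and applying (9) completes the proof. ∎

### B.2 Proof of Lemma 5

Let $\pi$ be the weight vector of the cohort. It has at most $m$ nonzero entries, each at least $1/m$. Put
$$\lambda=1-\sum_i\pi_i\theta_i,\qquad H(w)=\sigma_0\langle\pi,w\rangle-\frac{\|w\|^2}{2\eta},\qquad g=\nabla H=\frac{\sigma_0}m(m\pi-u).$$
Then $f_{\mathcal C}=F+H-\lambda h$. Its maximum is attained, since it tends to $-\infty$ as $\|(v,w)\|\to\infty$ and is constant in $s$ outside a ball. This maximum is at most $\max F+\max H$, and $\max H-H=\eta\|g\|^2/2$. By Lemma 4, it suffices to prove
$$\|\nabla_wf_{\mathcal C}\|^2\ge\eta\|g\|^2+2\lambda(A+3\eta).\tag{10}$$

*First, $\|\nabla_wf_{\mathcal C}\|\ge(1-5\eta)\|g\|$.* The derivative $\partial_{w_i}f_{\mathcal C}$ equals $g_i$ plus two terms.

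- The first factor of $\theta_i$ gives a nonnegative term. It vanishes unless $\pi_i>0$ and $2\eta<u_i<4\eta$, in which case $g_i>0$.
- The common second factor gives a nonpositive term, which vanishes unless $\eta<u_i<2\eta$. Its magnitude is at most $4m/(B\eta^2\sigma_0)=4\eta/\sigma_0\le4\eta\sigma_0/m$. If $\pi_i=0$, it has the sign of $g_i$. If $\pi_i>0$, then $g_i\ge(1-2\eta)\sigma_0/m$, so its magnitude is at most $5\eta g_i$.

Thus $|\partial_{w_i}f_{\mathcal C}|\ge(1-5\eta)|g_i|$ for every $i$.

*Second, $\|g\|^2\ge\lambda(1-4\eta)^2\sigma_0^2/m$.* If $n(w)\le B$, then $\lambda\le\sum_{i:u_i<4\eta}\pi_i$. Each cohort member in this sum has
$$g_i^2\ge(1-4\eta)^2\sigma_0^2\pi_i^2\ge(1-4\eta)^2\sigma_0^2\pi_i/m.$$
If $n(w)>B$, then at least $B-m\ge m/\eta^2$ indices outside the cohort have $u_i>\eta$. These alone give $\|g\|^2\ge\sigma_0^2/m$.

Combining the two bounds, and using $\eta\le1/100$ and $2A\ge1$, gives
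$$\|\nabla_wf_{\mathcal C}\|^2-\eta\|g\|^2\ge(1-19\eta)(1+40\eta)\,2A\lambda\ge(1+6\eta)\,2A\lambda\ge2\lambda(A+3\eta).\qquad∎$$

### B.3 Proof of Lemma 6

Implicit constants in this proof depend only on $\eta$.

*Part 1.* The map $w\mapsto u$ scales distances by $O(\sqrt m)$. The first factor of $\theta_i$ therefore has gradient $O(\sqrt m)$ and Hessian $O(m)$. Since $(\psi')^2\le8\psi$, we have $\|\nabla n\|^2=O(m\,n(w))$. Also $\nabla^2n$ is diagonal, with norm $O(m)$. The second factor of $\theta_i$ varies only where $n(w)\le2B$, so its gradient and Hessian are $O(1)$. The functions $h$ and $b\varphi$, together with their first two derivatives, are $O(1)$, and $W''\le3/\eta$. The product rule gives the claim.

*Part 2.* If $\theta_i(w)>0$, then $\psi(u_i/\eta)=1$ and $n(w)<2B$. Hence
$$\#\{i:\theta_i(w)>0\}\le2B\qquad\text{for every }w.\tag{11}$$
Where the nonnegative function $\theta_i$ vanishes, so does its gradient. The client-dependent part of (3) is $\sigma_0w_i+\theta_ih$. Its mean squared gradient is at most $\sigma_0^2+(2B/N)\,O(m)$, which is at most $(1+\eta)\sigma_0^2$ for $C_\eta$ large enough.

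*Part 3.* The terms of $f$ that involve $w$ are
$$\sum_i\Big(\frac{\sigma_0w_i}N-\frac{w_i^2}{2\eta}+\frac{\theta_ih}N\Big).$$
The $i$-th quadratic is maximized at $u_i=m/N\le\eta$. Having $\theta_i>0$ requires $u_i>2\eta$, which loses at least $\eta^3/(2m)$ in the quadratic and gains at most $1/N$. For $N\ge2m/\eta^3$, the maximum over $w$ is therefore a constant $c_0$, attained with all $\theta_i=0$. Since $\varphi\ge0$, the choice $s=s^*$ is optimal. Thus
$$\Phi(x)=c_0+\max_v\Big\{\langle x,v-\eta\mathbf 1\rangle-\sum_kW(v_k)+\varphi(v_j)\Big\}.\tag{12}$$

On $[\eta,1-\eta]$ we have $(W-\varphi)''=\eta$. Elsewhere $W''\ge2/\eta$ and $\varphi''\le2$. The maximand in (12) is therefore $\eta$-strongly concave. It follows that $\Phi$ is convex and $(1/\eta)$-smooth, with $\nabla\Phi(x)=v(x)-\eta\mathbf 1$, where $v(x)$ is the maximizer.

Taking $v=\eta\mathbf 1$ shows $\Phi\ge c_0$, while $\Phi(0)\le c_0+\frac12$. Finally, $\nabla_xf(z_0)=0$ and $\|\nabla_yf(z_0)\|\le\eta+2\eta^2+\sigma_0/\sqrt N\le1$.

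*Part 4.* Let $J=\{k:x_k<-\eta^2\}$. Since $(W-\varphi)'(1-\eta)=-2\eta^2$, any $j\notin J$ has $v_j(x)\ge1-\eta$, and hence $\partial_j\Phi(x)\ge1-2\eta$. This proves the claim if $|J|\le\eta p$.

Otherwise, whatever $j$ is, $J$ contains at least $9\eta^{-6}$ indices $k\ne j$. Since $W'(\eta)=0$ and $W''\le3/\eta$, each of them has $|\partial_k\Phi(x)|\ge\eta^3/3$. Hence $\|\nabla\Phi(x)\|\ge1$. ∎

### B.4 Proof of Theorem 3

Take $\eta=\varepsilon/100$ and $d=\lceil\log_2(Q/\eta)\rceil$. By volume comparison, the ball of radius $4$ in $\mathbb R^d$ contains $2^d$ points with mutual distances at least $2$. Draw $s^*$ uniformly from these points, and draw $j$ uniformly and independently. Take $N=\lceil C_\eta m\rceil$ in variant (b), and $N=\lceil C_\eta m+2BQ/\eta\rceil$ in variant (a).

*Hiding the secrets.* Define the reference losses
$$f_i^0=\langle x,v-\eta\mathbf 1\rangle-\sum_kW(v_k)+\sigma_0w_i-\frac{\|w\|^2}{2\eta}.$$
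Run the algorithm on $f_i^0$ in variant (a), and on $f_i^0+\theta_i/2$ in variant (b). This reference run is independent of $(j,s^*)$.

Each query has $b(s)>0$ for at most one candidate location. So the probability that some query has $b(s)>0$ is at most $Q2^{-d}\le\eta$. In variant (a), the points are fixed before the client is drawn. By (11), the probability that some query $(i,z)$ has $\theta_i(w)>0$ is then at most $2BQ/N\le\eta$.

Outside these events, all values and gradients agree with those of (3). By induction over the queries, the true run coincides with the reference run. Applying Lemma 6(4) to the reference output gives $\|\nabla\Phi(\hat x)\|\ge1-2\eta$ with probability at least $1-3\eta$. By averaging, the same holds for some fixed $(j,s^*)$.

*Scaling.* Put $\tau=\sigma_2/(\sqrt{1+\eta}\,\sigma_0)\le\rho$ and $c=(1-\eta)L$. Use the losses
$$\frac{\tau^2}\mu\,f_i\Big(\frac{cx}\tau,\frac{\mu y}\tau\Big),$$
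with the starting point rescaled accordingly. This change of variables does not involve the secrets, so the preceding argument still applies.

Lemmas 5 and 6 give Assumptions 1 and 3. The bilinear term is $c$-smooth, and the remainder is $\mu C_\eta m$-smooth. Assumption 2 therefore holds when $\kappa\ge C_\eta m/\eta$. The initial gap is at most $\tau^2/(2\mu)\le\Delta$, and $\|\nabla f(z_0)\|^2\le\tau^2\le L\Delta$, so Assumption 4 holds.

Primal gradients are multiplied by $c\tau/\mu$. Thus, with probability at least $1-3\eta$,
$$\|\nabla\Phi(\hat x)\|\ge\frac{(1-\eta)(1-2\eta)}{\sqrt{(1+\eta)(1+40\eta)}}\cdot\frac{\kappa\rho}{\sqrt{2A}}\ge(1-24\eta)\frac{\kappa\rho}{\sqrt{2A}}.$$
Substituting $A=\frac12$ and $A=1$ gives (a) and (b). The bounds on the dimension follow from $q=p+d+N$. ∎

### B.5 Proof of Theorem 4

Use variant (b) with $\eta=1/100$ and three changes:
$$\sigma_0=300\sqrt m,\qquad N=36m,\qquad \theta_i(w)=\psi(\|w\|)\ \text{ for all }i.$$
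The clients now differ only in the term $\sigma_0w_i$, so their dual dissimilarity is at most $\sigma_0$. The part of $f_i$ that depends only on $y$ is smooth with an absolute constant. Lemma 4 is unchanged.

We verify (10). If $\|w\|\ge2$, then $\lambda=0$ and $\nabla_wf_{\mathcal C}=g$, so (10) holds. If $\|w\|<2$, then $\|\pi\|\ge1/\sqrt m$ gives $\|g\|\ge300-200=100$. Since $\|h\nabla\theta_i\|\le1$, we obtain $\|\nabla_wf_{\mathcal C}\|\ge0.99\|g\|$, and (10) follows. Hence every cohort of size at most $m$ is $1$-PL.

The population's quadratic in $w$ is maximized at a point of norm $\eta\sigma_0/\sqrt N=\frac12$. Having $\theta_i>0$ requires $\|w\|>1$, which loses at least $1/(8\eta)$ in the quadratic and gains at most $\frac12$. So (12) still holds, together with its consequences for $\Phi$. Also $\nabla_xf(z_0)=0$ and $\|\nabla_yf(z_0)\|\le51$.

Now repeat the proof of Theorem 3(b) with $\tau=\rho/300$. Assumptions 1–4 hold once $\kappa$ exceeds an absolute constant. With probability at least $0.97$,
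$$\|\nabla\Phi(\hat x)\|\ge0.99\cdot0.98\cdot\frac{\kappa\rho}{300}\ge\frac{\kappa\rho}{400}.\qquad∎$$
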